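\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Exact Subsampling of Generative Adversarial Networks: Optimal Sample-Size Tails for a Smooth Positive Density Ratio in Feature Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trained generative adversarial network (GAN) can be improved by estimating the ratio of the real and fake densities in a feature space and subsampling fake images accordingly. We determine what it costs to remove the error of such subsampling completely. Suppose that the real and fake feature distributions on $[0,1]^d$ are unknown, and that their ratio lies in a known $\beta$-H\"older ball, between known positive bounds. We construct a subsampler that reads finitely many images and returns a fake image whose feature has \emph{exactly} the real distribution. If the fake features have a density bounded above and away from zero, the probability that it reads more than $n$ images is
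\[
O\big(n^{-\beta/(2\beta+d)}(\ln n)^{-\beta/(2\beta+2d)}\big).
\]
This rate is optimal, including the logarithm. For every such generator and every ratio in the interior of the class, every exact subsampler obeys a matching lower bound for infinitely many $n$, even if it knows the fake distribution and only real images are counted. In particular, exactness requires infinitely many real images in expectation, even when the generator happens to be perfect.
\end{abstract}

\begin{IEEEkeywords}
Subsampling GANs, density ratio, exact sampling, Bernoulli factory, lower bounds
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} \textit{generative adversarial network} (GAN) \cite{goodfellow} produces fake images from a distribution $p_g$ that only approximates the distribution $p_r$ of real images. Subsampling narrows this gap after training, by drawing many fake images and keeping some of them. \textit{Discriminator Rejection Sampling} (DRS) \cite{azadi} and \textit{Metropolis-Hastings GAN} (MH-GAN) \cite{turner} make the selection with a density ratio read from the discriminator.

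Ding, Wang and Welch \cite{ding} make subsampling independent of the discriminator. They write $p_r/p_g=\psi\circ\phi$ for a pre-trained feature map $\phi$, fit $\psi$ to real and fake features under a Softplus loss, and pass the fitted ratio to a sampler. The estimator is called DRE-F-SP. Their bound on the excess risk, for $n_r$ real images, includes a Rademacher complexity, a term of order $n_r^{-1/2}$ and an approximation error. One of their samplers, following \cite{turner}, also consumes a real image for each output.

It is natural to ask how far this framework can be improved if both the estimator and the sampler may be replaced. An unknown smooth ratio cannot be learned exactly from finitely many images. However, the goal is only to return a fake image with the right distribution, and real images can be consumed during the selection itself. We show that the error can then be zero, and we find the price. The ratio is assumed to lie in a known $\beta$-H\"older ball on $[0,1]^d$, between known positive bounds. For $n\ge2$, write
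\begin{equation}\label{eq:omega}
\gamma=\frac{\beta}{2\beta+d},\qquad
\kappa=\frac{\beta}{2\beta+2d},\qquad
\omega(n)=n^{-\gamma}(\ln n)^{-\kappa}.
\end{equation}
Our results hold for every $\beta>0$ and $d\ge1$:
\begin{itemize}
\item In Section \ref{sec:exs} we construct an \textit{exact subsampler} (EXS) for an arbitrary unknown generator. It reads more than $n$ images with probability $O(n^{-\gamma})$.
\item In Section \ref{sec:sq} we construct a second exact subsampler, EXS with \textit{shared queues} (EXS-SQ). It lowers this probability to $O(\omega(n))$ when the fake features have a density bounded above and away from zero. That density need not be smooth or known.
\item In Section \ref{sec:lower} we prove that no exact subsampler attains $o(\omega(n))$. This holds at each such generator and each ratio in the interior of the class, with fake images free of charge.
\item In Section \ref{sec:zero} we show that the positive lower bound on the ratio cannot in general be dropped.
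\end{itemize}
Exactness refers to the distribution of the output over all the randomness, including the real images. Each run returns one image, and runs on fresh data return independent images.

\section{Related works}
\subsection{Sampling With a Given Density Ratio}
The samplers in \cite{azadi,turner,ding} treat the fitted ratio as correct. When the ratio can be evaluated exactly, the error of selecting one of a fixed number of proposals is well understood. Nearly matching bounds under an $f$-divergence constraint are given in \cite{block}. Importance resampling and Metropolis-Hastings are compared for unbounded ratios in \cite{deligiannidis}, and \cite{shin} identifies the minimax error for bounded ratios. In our problem the ratio cannot be evaluated at any point.

\subsection{Density Ratio Estimation and Unbiasedness}
Error bounds for fitting a ratio under a Bregman divergence appear in \cite{ding,kato,zellinger}. If the fake features are uniform, the problem is density estimation, whose minimax $L^1$ risk over a H\"older ball has order $n^{-\gamma}$; see, e.g., \cite{yang}.

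The closest impossibility result is due to Rosenblatt \cite{rosenblatt}, who shows that a sample of fixed size admits no unbiased nonnegative estimator of an arbitrary continuous density. The conditional density of an exact subsampler's output, given the real data, would be such an estimator. Our results can thus be read as a quantitative, sequential counterpart of that observation. Sample amplification \cite{axelrod} also separates generating from learning, but it tolerates an error and allows real samples to be returned. Trade-offs between bias and copying the data are studied in \cite{copying}. Here neither bias nor returning a real sample is allowed.

\subsection{Bernoulli Factories}
A \textit{$p$-coin} is a Bernoulli variable with mean $p$. A \textit{Bernoulli factory} \cite{keane} reads independent $p$-coins, with $p$ unknown, and returns an $F(p)$-coin. For this one-parameter problem, \cite{nacu,holtz} relate the tail of the number of coins to the smoothness of the known function $F$. We use two published results.

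\begin{lemma}\label{lem:factory}
(i) \cite{huber} Given $A>1$ and $\delta\in(0,1)$, there is a factory for $F(p)=Ap$ on $\{p:Ap\le1-\delta\}$ that reads at most $9.5A/\delta$ coins in expectation.

(ii) \cite[Theorem 2]{nacu} If $I\subset(0,1)$ is a closed interval and $F:I\to(0,1)$ is real analytic, there is a factory for $F$ on $I$ whose number of coins has an exponential tail at each $p\in I$.
\end{lemma}

The tail in (ii) is uniform on $I$. Indeed, changing $p$ to $p'$ multiplies the probability of reading more than $n$ coins by at most $\max\{p'/p,(1-p')/(1-p)\}^n$, and $I$ is compact.

EXS combines these factories with a randomized telescoping sum, an idea from \cite{mcleish,rhee}. The conversion of unbiased estimators into coins or nonnegative estimators is studied in \cite{latuszynski,jacob}. To our knowledge, exact subsampling with both distributions unknown, the logarithmic gain of EXS-SQ, and the matching lower bound are new.

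\section{Method}
\subsection{Exact Subsampling in Feature Space}
Let $P$ and $Q$ be the distributions of the real and fake features on $[0,1]^d$. Put $\ell=\lceil\beta\rceil-1$ and
\[
\|\psi\|_\beta=\max_{|\alpha|\le\ell}\|\partial^\alpha\psi\|_\infty
+\max_{|\alpha|=\ell}\ \sup_{y\ne z}
\frac{|\partial^\alpha\psi(y)-\partial^\alpha\psi(z)|}{|y-z|^{\beta-\ell}}.
\]
Fix $0<a<1<b$ and $L>1$, and let
\[
\cH=\{\psi:\ a\le\psi\le b,\ \|\psi\|_\beta\le L\}.
\]
An \textit{instance} is a pair $(Q,\psi)$ with $\psi\in\cH$ and $\int\psi\,dQ=1$; its real distribution is $P=\psi Q$. We call $Q$ \textit{$B$-regular} if it has a Lebesgue density between $1/B$ and $B$.

A \textit{subsampler} reads adaptively from two independent i.i.d.\ streams, $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim Q$. It may use private randomness and exact real arithmetic. After reading $T_r$ real and $T_g$ fake features it halts and returns one of those fake features, denoted by $Y$. Its \textit{cost} is $T=T_r+T_g$. It is \textit{exact} if, on every instance, it halts almost surely and $Y\sim P$. It may depend on $\cH$ but not on the instance.

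If $p_r/p_g=\psi\circ\phi$ as in \cite{ding}, the conditional distribution of an image given its feature is the same under $p_r$ and $p_g$. The selection depends only on features, so the image selected by an exact subsampler then has distribution $p_r$.

In this section, $c$ and $C$ denote positive constants that depend only on $(\beta,d,a,b,L)$, and also on $B$ where regularity is assumed. The symbol $\asymp$ means equality up to such constants. We will use
\begin{equation}\label{eq:exponents}
0<\gamma<\tfrac12,\qquad \gamma=2\kappa(1-\gamma).
\end{equation}

\subsection{Coins for the Local Density Ratio}
A \textit{sign} is a variable with values in $\{-1,1\}$. The first lemma amplifies a small mean, using the subtraction device of \cite{nacu}.

\begin{lemma}\label{lem:amplify}
Let $0<\epsilon\le1/4$. From independent signs with unknown mean $x\in[-\epsilon,\epsilon]$, one can generate a sign with mean $x/(2\epsilon)$, reading at most $C\epsilon^{-2}$ signs in expectation.
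\end{lemma}
\begin{proof}
A sign gives a $(1-x)/2$-coin. Apply Lemma \ref{lem:factory}(i) with $A=2/(1+2\epsilon)$ and $\delta=\epsilon/(1+2\epsilon)$, and take the complement. This gives an $(x+2\epsilon)/(1+2\epsilon)$-coin from at most $19/\epsilon$ signs on average. A second application, with $A=(1+2\epsilon)/(4\epsilon)$ and $\delta=1/4$, turns $O(1/\epsilon)$ of these coins on average into an $(x+2\epsilon)/(4\epsilon)$-coin. The associated sign has mean $x/(2\epsilon)$. The expected counts multiply by Wald's identity.
\end{proof}

Partition $[0,1]^d$ into $m_k=2^{kd}$ dyadic cubes of side $2^{-k}$, and let $I_k(y)$ be the cube containing $y$. To draw a \textit{labelled point}, toss a fair coin and read either a real feature, with label $1$, or a fake feature, with label $0$. The position has distribution $\mu=(P+Q)/2$. Given the position $z$, the label has mean $\pi(z)=\psi(z)/(1+\psi(z))$. We use labelled points to approximate the acceptance probability
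\[
s(y)=\frac{\psi(y)}{4b}.
\]

\begin{lemma}\label{lem:local}
There are constants $k_1,C_1$, depending only on $\cH$, such that for each $k\ge k_1$ there is a procedure with the following properties. For $Q$-almost every $y$, it uses finitely many labelled points from $I_k(y)$ and returns an $s_k(y)$-coin, where:
\begin{enumerate}
\item[(i)] $a/(8b)\le s_k(y)\le1/2$ and $|s_k(y)-s(y)|\le C_12^{-k\beta}$.
\item[(ii)] If $\tau_k(y)$ is the expected number of labelled points drawn, including those discarded for lying outside $I_k(y)$, then $\int\sqrt{\tau_k}\,dQ\le C\sqrt{m_k}$.
\item[(iii)] If $Q$ is $B$-regular, the probability of using more than $t$ points of $I_k(y)$ is at most $Ce^{-ct}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be the dimension of the space of polynomials of degree at most $\ell$. A \textit{stencil} for $y$ consists of at most $D$ points $z_i\in I_k(y)$ and weights $w_i\in[-2,2]$ such that $\sum_iw_iq(z_i)=q(y)$ for all these polynomials $q$. Draw labelled points until their positions contain a stencil. Choose one by a fixed measurable rule that ignores the labels, and form the weighted sum $Z\in[-2D,2D]$ of its labels.

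We first bound the length of this search. Take $t+1$ independent points from $\mu$, and represent each by its vector of monomials of degree at most $\ell$. In each cube, choose among these vectors a basis of their span with maximal volume (a barycentric spanner \cite{awerbuch}). By Cramer's rule, every other vector in that cube is a combination of the basis with coefficients in $[-1,1]$. Hence at most $Dm_k$ points lack a stencil among the other $t$ points. By exchangeability, for $y\sim\mu$ the search lasts more than $t$ steps with probability at most $Dm_k/t$.

Since $Q\le2\mu$, the set of $y$ for which this conditional probability exceeds $1/2$ has $Q$-measure at most $4Dm_k/t$. For any other $y$, independent blocks of $t$ points show that the mean search length $\tau'_k(y)$ is at most $2t$. Thus $Q(\tau'_k>2t)\le4Dm_k/t$ for every integer $t\ge1$. It follows that $\tau'_k<\infty$ almost everywhere and
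\begin{equation}\label{eq:search}
\int\sqrt{\tau'_k}\,dQ\le C\sqrt{m_k}.
\end{equation}

Given the positions, $Z$ has mean $\sum_iw_i\pi(z_i)$. We have $\|\pi\|_\beta\le C$, and the stencil reproduces the Taylor polynomial of $\pi$ at $y$. Therefore $\pi_k(y)=\E Z$ satisfies $|\pi_k(y)-\pi(y)|\le C2^{-k\beta}$. For $k\ge k_1$ this gives $\pi_k/(1-\pi_k)\in[a/2,2b]$, and
\[
s_k(y)=\frac{\pi_k(y)}{4b(1-\pi_k(y))}
\]
satisfies (i). A coin with conditional mean $1/2+Z/(4D)$ has mean $p=1/2+\pi_k(y)/(4D)$. This $p$ lies in a fixed closed subinterval of $(0,1)$, on which $s_k(y)$ is a fixed analytic function of $p$ with values in $(0,1)$. Lemma \ref{lem:factory}(ii) produces an $s_k(y)$-coin from a number of independent searches with a uniform exponential tail. Wald's identity and Eq.~\eqref{eq:search} give (ii).

For (iii), rescale $I_k(y)$ to the unit cube. Any point $y_0$ of the closed cube can be completed to $D$ points whose monomial vectors form a basis. The interpolation weights at $y_0$ are then $(1,0,\ldots,0)$, and they stay in $[-2,2]$ when the target and the $D$ points are perturbed slightly. The rescaled conditional density of $\mu$ is at least $c$. By compactness, $D$ independent points of $I_k(y)$ form a stencil with probability at least $c$, uniformly in $y$ and $k$. So the number of local points in one search has an exponential tail. Finally, if the $\xi_i\ge0$ are i.i.d.\ and both $\xi_1$ and a random index $N$ have exponential tails, then so does $\sum_{i\le N}\xi_i$. This follows from Chernoff's bound and
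\begin{equation}\label{eq:compound}
\Prob\Big(\sum_{i\le N}\xi_i>t\Big)\le\Prob(N>ct)+\Prob\Big(\sum_{i\le ct}\xi_i>t\Big)
\end{equation}
with $c$ small, and it proves (iii).
\end{proof}

Define
\[
\Delta_k=s_{k+1}-s_k,\qquad \epsilon_k=2C_12^{-k\beta},\qquad n_k=2^{k(2\beta+d)}.
\]
Then $|\Delta_k|\le\epsilon_k$, $n_k\asymp m_k\epsilon_k^{-2}$ and $\epsilon_k\asymp n_k^{-\gamma}$. For every $k_0\ge k_1$,
\begin{equation}\label{eq:telescope}
s=s_{k_0}+\sum_{k\ge k_0}\Delta_k\qquad Q\text{-almost everywhere}.
\end{equation}
A \textit{level-$k$ sign at $y$} is the difference of an $s_{k+1}(y)$-coin and an $s_k(y)$-coin, replaced by a fair sign if it is zero. Its mean is $\Delta_k(y)$, and it uses only points of $I_k(y)$. If $Q$ is $B$-regular, such a point lies in $I_{k+1}(y)$ with probability at least $c$. By Eq.~\eqref{eq:compound}, the number of points of $I_k(y)$ used by one sign then has a uniform exponential tail.

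\subsection{An Exact Subsampler for Every Generator}\label{sec:exs}
The terms $\Delta_k$ in Eq.~\eqref{eq:telescope} may be negative. We add $2\epsilon_k$ to each and subtract the total from $s_{k_0}$. Choose $k_0\ge k_1$ so that $\sigma=\sum_{k\ge k_0}2\epsilon_k\le a/(18b)$.

The \textit{base step} draws a fake feature $y$ and accepts it with probability $s_{k_0}(y)-\sigma$. The required coin comes from Lemma \ref{lem:factory}(ii), applied to $p\mapsto p-\sigma$ on $[a/(8b),1/2]$. EXS is given in Alg.~\ref{alg:exs}.

\begin{algorithm}[h]
\KwData{a stream of real features and a stream of fake features}
\KwResult{one fake feature with distribution $P$}
\Repeat{a fake feature is accepted}{
Choose at most one of the following steps, and run it on fresh data\;
With probability $1/2$: run the base step\;
With probability $2\epsilon_k$, for each $k\ge k_0$: draw a fake feature $y$, apply Lemma \ref{lem:amplify} with $\epsilon=\epsilon_k$ to level-$k$ signs at $y$, and accept $y$ if the result is $+1$\;
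}
\caption{EXS}\label{alg:exs}
\end{algorithm}

\begin{theorem}\label{thm:exs}
EXS is exact. On every instance, with no assumption on $Q$, it satisfies $\Prob(T>n)\le Cn^{-\gamma}$ for all $n\ge1$.
\end{theorem}
\begin{proof}
In one round of the loop, the accepted feature has a sub-probability density with respect to $Q$. By Eq.~\eqref{eq:telescope}, it is
\[
\frac{s_{k_0}-\sigma}{2}+\sum_{k\ge k_0}2\epsilon_k\cdot\frac12\Big(1+\frac{\Delta_k}{2\epsilon_k}\Big)
=\frac s2=\frac{\psi}{8b}.
\]
The rounds are i.i.d., so the output has distribution $P$ and the expected number of rounds is $8b$. Let $T_1$ be the cost of one round. The function $t\mapsto\min\{1,t/n\}$ is subadditive, so Wald's identity gives
\begin{equation}\label{eq:rounds}
\Prob(T>n)\le\E\min\{1,T/n\}\le8b\,\E\min\{1,T_1/n\}.
\end{equation}
Given $y$, the step at level $k$ has expected cost at most $C\epsilon_k^{-2}(\tau_k(y)+\tau_{k+1}(y))$, and the base step has expected cost at most $C\tau_{k_0}(y)$. Using $\min\{1,z\}\le\sqrt z$, Jensen's inequality and Lemma \ref{lem:local}(ii), we obtain
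\[
\E\min\{1,T_1/n\}\le Cn^{-1/2}+C\sum_{k\ge k_0}n_k^{-\gamma}\min\big\{1,\sqrt{n_k/n}\big\}\le Cn^{-\gamma}.
\]
The last step sums two geometric series, using $0<\gamma<1/2$.
\end{proof}

\subsection{Gaining a Logarithmic Factor With Shared Queues}\label{sec:sq}
The exponent in Theorem \ref{thm:exs} is that of density estimation, but the tail can be made lighter. EXS discards every labelled point outside one cube. We now use all cubes at once, by examining about $m_k$ fake candidates and accepting each with probability about $1/m_k$. A rare acceptance event can react to $\Delta_k(y)$ with fewer signs. Its probability is nonlinear in $\Delta_k(y)$, so a second, less frequent step cancels the nonlinear part.

Set
\begin{equation}\label{eq:parameters}
\Lambda_k=\ln m_k,\qquad H_k=\lceil2^{k\beta}k^{-\kappa}\rceil,\qquad v_k=72\epsilon_k^2H_k.
\end{equation}
Choose $k_0\ge k_1$ anew, and redefine the constant $\sigma$ of the base step, so that
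\begin{equation}\label{eq:conditions}
H_k\ge\Lambda_k\ge4\ \text{ and }\ 4\epsilon_kH_k\le1\quad(k\ge k_0),\qquad
\sigma=\sum_{k\ge k_0}\Big(\frac1{H_k}+v_k\Big)\le\frac{a}{18b}.
\end{equation}
Every sufficiently large $k_0$ works. We drop the subscript $k$ while the level is fixed.

Consider a random walk started at $0$ whose steps are independent signs with mean $x$. Before each step it survives with probability $\zeta=1/\cosh(\Lambda/H)$ and is otherwise killed. It \textit{succeeds}, and stops, if it reaches $H$.

\begin{lemma}\label{lem:walk}
For $|x|\le\epsilon$, the success probability is $g(x)/m$, where $0<g(x)\le9$ and
\begin{equation}\label{eq:expansion}
\frac{g(x)}H=\frac1H+x+vR(x),\qquad
R(x)=\sum_{j\ge2}r_j\Big(\frac{x}{2\epsilon}\Big)^j,
\end{equation}
with known real coefficients satisfying $|r_j|\le2^{1-j}$.
\end{lemma}
\begin{proof}
The probability $\rho$ of reaching $1$ solves $\rho=\frac\zeta2\big((1+x)+(1-x)\rho^2\big)$. With $t=\tanh(\Lambda/H)=\sqrt{1-\zeta^2}$, the root in $[0,1]$ is
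\[
\rho(x)=\frac{\zeta(1+x)}{1+\sqrt{t^2+\zeta^2x^2}}.
\]
The success probability is $\rho(x)^H$, and $\rho(0)^H=e^{-\Lambda}=1/m$. Hence
\[
g(x)=\left(\frac{(1+x)(1+t)}{1+\sqrt{t^2+\zeta^2x^2}}\right)^{H},\qquad g(0)=1,\qquad g'(0)=H.
\]
This function is analytic in the complex disc $|x|<t$, and $t\ge\Lambda/(2H)\ge2/H$. For complex $|x|\le1/H$, the square root differs from $t$ by at most $|x|^2/t\le1/H$. Therefore $|g(x)|\le((H+1)/(H-1))^H\le9$ there. By Cauchy's estimate, the Taylor coefficients satisfy $|g_j|\le9H^j$. Eq.~\eqref{eq:expansion} holds with $r_j=g_j(2\epsilon)^j/(Hv)$, and
\[
|r_j|\le\tfrac12(2\epsilon H)^{j-2}\le2^{1-j}.\qedhere
\]
\end{proof}

\noindent\textbf{The repair step.} Draw a fake feature $y$, and draw $j\ge2$ with probability $2^{1-j}$. Use Lemma \ref{lem:amplify} to generate $j$ independent signs with mean $\Delta(y)/(2\epsilon)$. Let $\xi\in[-1,1]$ be their product multiplied by $2^{j-1}r_j$, and accept $y$ with probability $(1-\xi)/2$. The accepted feature has sub-probability density $(1-R(\Delta))/2$ with respect to $Q$. The step uses at most $C\epsilon^{-2}$ level-$k$ signs on average. If $Q$ is $B$-regular, each sign has expected cost at most $Cm$, so the step has expected cost at most $Cn_k$.

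\medskip
\noindent\textbf{The tilt step.} A \textit{trial} draws a new fake feature $y$ and runs the killed walk with level-$k$ signs at $y$. It succeeds with probability $p=m^{-1}\int g(\Delta)\,dQ\in(0,9/m]$. Apply Lemma \ref{lem:factory}(i), with $A=m/18$ and $\delta=1/2$, to the outcomes of independent trials. If the resulting coin is $0$, accept nothing. If it is $1$, run new trials until one succeeds, and accept the feature of that trial. The accepted feature has sub-probability density
\[
\frac{mp}{18}\cdot\frac{g(\Delta)}{mp}=\frac{g(\Delta)}{18}
\]
with respect to $Q$. The expected number of trials is at most $19A+(Ap)/p\le2m$.

The trials in one tilt step share the labelled stream. Each labelled point is placed in a queue for its level-$k$ cube. A trial at $y$ takes the next unused points from the queue of $I_k(y)$, and the stream is read only while that queue is empty. Unused points are discarded when the step ends.

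\begin{lemma}\label{lem:queues}
For every $Q$, the trials with shared queues are i.i.d.\ and have the same distribution as trials on fresh data. If $Q$ is $B$-regular, the expected cost of the tilt step is at most $Cn'_k$, where $n'_k=m_kH_k^2/\Lambda_k$.
\end{lemma}
\begin{proof}
The labelled stream can be generated from independent ingredients. One is the i.i.d.\ sequence of cubes in which the points fall. The others are i.i.d.\ lists of labelled points, one list for each cube of positive probability. A trial consumes the unused part of one list up to a stopping time, so the remaining lists are again i.i.d.\ and independent of the past. This proves the first claim. It also shows that $U$, the largest number of points consumed from any one list, is independent of the sequence of cubes.

Now let $Q$ be $B$-regular. For small $\lambda>0$, the number of local points used by one sign has moment generating function at most $1+C\lambda$. The walk makes at most $G$ steps, where $G$ is its independently drawn lifetime and $\Prob(G\ge i)=\zeta^i$. The number $N$ of local points used by a trial at $y$ therefore satisfies
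\[
\E[e^{\lambda N}\mid y]\le\frac{1-\zeta}{1-\zeta(1+C\lambda)}\le2
\qquad\text{if }C\lambda\le\frac{1-\zeta}2.
\]
Since $1-\zeta\ge\Lambda^2/(4H^2)$, we may take $\lambda=c\Lambda^2/H^2$.

Let $N_I$ be the total demand on cube $I$ in a block of $m$ trials. As $Q(I)\le B/m$, we have $\E e^{\lambda N_I}\le(1+B/m)^m\le e^B$. By Jensen's inequality,
\[
\E\max_IN_I\le\frac1\lambda\ln\sum_I\E e^{\lambda N_I}\le\frac{\Lambda+B}{\lambda}\le\frac{CH^2}{\Lambda}.
\]
Split the trials into such blocks, completing the last one for the analysis only. At most $3$ blocks are started on average, and whether a block is started depends only on earlier blocks and private randomness. Wald's identity gives $\E U\le CH^2/\Lambda$.

Given $U$, the time until a fixed cube has received $U$ points is a sum of $U$ independent geometric variables with success probability at least $c/m$. Its moment generating function at $c'/m$ is at most $2^U$, for a small constant $c'$. By the same use of Jensen's inequality, the expected time until every cube has $U$ points is at most $Cm(U+\Lambda)$. Adding the fake features drawn by the trials, the expected cost is at most $Cm(H^2/\Lambda+\Lambda)+2m\le CmH^2/\Lambda$.
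\end{proof}

EXS-SQ mixes the three steps as in Alg.~\ref{alg:sq}. The probabilities there sum to at most $1/2+9\sigma\le1$.

\begin{algorithm}[h]
\KwData{the two streams, and the parameters in Eqs.~\eqref{eq:parameters} and \eqref{eq:conditions}}
\KwResult{one fake feature with distribution $P$}
\Repeat{a fake feature is accepted}{
Choose at most one of the following steps, and run it on fresh data\;
With probability $1/2$: run the base step\;
With probability $9/H_k$, for each $k\ge k_0$: run the tilt step at level $k$\;
With probability $v_k$, for each $k\ge k_0$: run the repair step at level $k$\;
}
\caption{EXS-SQ}\label{alg:sq}
\end{algorithm}

\begin{theorem}\label{thm:sq}
EXS-SQ is exact. On every instance in which $Q$ is $B$-regular, it satisfies $\Prob(T>n)\le C\omega(n)$ for all $n\ge2$. The algorithm does not depend on $B$.
\end{theorem}
\begin{proof}
By Eqs.~\eqref{eq:expansion}, \eqref{eq:conditions} and \eqref{eq:telescope}, the feature accepted in one round has sub-probability density
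\begin{align*}
&\frac{s_{k_0}-\sigma}{2}+\sum_{k\ge k_0}\left[\frac9{H_k}\cdot\frac{g_k(\Delta_k)}{18}+v_k\,\frac{1-R_k(\Delta_k)}2\right]\\
&\qquad=\frac12\left[s_{k_0}-\sigma+\sum_{k\ge k_0}\Big(\frac1{H_k}+\Delta_k+v_k\Big)\right]=\frac{\psi}{8b}
\end{align*}
with respect to $Q$, where $g_k$ and $R_k$ now denote the functions of Lemma \ref{lem:walk} at level $k$. This proves exactness, and Eq.~\eqref{eq:rounds} holds again.

The repair step has expected cost at most $Cn_k$, and it is chosen with probability
\[
v_k\asymp2^{-k\beta}k^{-\kappa}\asymp\omega(n_k).
\]
The tilt step has expected cost at most $Cn'_k$, with $n'_k\asymp n_kk^{-2\kappa-1}$. By Eq.~\eqref{eq:exponents}, $(2\kappa+1)\gamma-\kappa=\kappa$. So the tilt step is chosen with probability
\[
9/H_k\asymp2^{-k\beta}k^{\kappa}\asymp\omega(n'_k).
\]
The base step has bounded expected cost. Consequently,
\[
\E\min\{1,T_1/n\}\le\frac Cn
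+C\sum_{k\ge k_0}\omega(n_k)\min\{1,n_k/n\}
+C\sum_{k\ge k_0}\omega(n'_k)\min\{1,n'_k/n\}.
\]
For $t\ge n$ we have $\omega(t)\le\omega(n)(n/t)^\gamma$. For $2\le t\le n$ we have $\omega(t)t/n\le C\omega(n)\sqrt{t/n}$, because $\gamma<1/2$. Both $n_k$ and $n'_k$ eventually at least double at each level. Each sum is therefore at most $C\omega(n)$, and Eq.~\eqref{eq:rounds} completes the proof.
\end{proof}

\section{Lower Bounds}
\subsection{Optimality of the Rate}\label{sec:lower}
We call $\psi$ \textit{interior} if $a<\min\psi$, $\max\psi<b$ and $\|\psi\|_\beta<L$. The ratio $\psi\equiv1$ of a perfect generator is interior.

\begin{theorem}\label{thm:lower}
Let $(Q,\psi)$ be an instance with $Q$ $B$-regular and $\psi$ interior. There is $c>0$, depending only on $\cH$, $B$ and $\psi$, such that every exact subsampler satisfies
\[
\limsup_{n\to\infty}\frac{\Prob(T_r>n)}{\omega(n)}\ge c
\]
on this instance. This remains true if the subsampler knows $Q$ and is exact only on the instances with this $Q$.
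\end{theorem}
\begin{proof}
In this proof, constants may also depend on $\psi$, but never on the subsampler. Assume that the upper limit is finite, and let $\delta$ be any larger number. For $p\in\{1/2,1\}$ and all large $n$,
\begin{equation}\label{eq:moment}
\E\min\{1,(T_r/n)^p\}=\frac p{n^p}\int_0^nt^{p-1}\Prob(T_r>t)\,dt\le C\delta\,\omega(n),
\end{equation}
since $p>\gamma$. We will show that $\delta\ge c$.

\textit{Step 1: local perturbations.}
Partition $[0,1]^d$ into $m=h^{-d}$ dyadic cubes $I_1,\ldots,I_m$ of side $h$. All limits below are as $h\to0$. Fix two smooth, nonnegative, nonzero bumps with disjoint supports in the open unit cube, the first equal to $1$ on a subcube. Rescale them to $I_j$. Let $f_j$ be the first bump minus a multiple of the second, chosen so that $\int f_j\,dP=0$. The density of $P$ lies between $a/B$ and $bB$, so this multiple is bounded.

Thus $f_j$ is supported in $I_j$, $|f_j|\le C$, $\|f_j\|_\beta\le Ch^{-\beta}$, and $f_j=1$ on a subcube $A_j$. The union $A$ of the $A_j$ has $P(A)\ge c$. Since $\psi$ is interior, we can take $\eta=ch^\beta$ so that $(Q,\psi(1+\theta f_j))$ is an instance and $|\theta f_j|\le1/2$ whenever $|\theta|\le\eta$.

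\textit{Step 2: two consequences of exactness.}
The perturbation changes only the real stream. The event $\{Y\in A_j,\ T_r=t\}$ depends on that stream only through $X_1,\ldots,X_t$. Changing measure and summing over $t$, as in Wald's likelihood ratio identity \cite{wald}, we find that exactness implies
\begin{equation}\label{eq:change}
\E\Big[\prod_{i\le T_r}(1+\theta f_j(X_i));\ Y\in A_j\Big]=(1+\theta)P(A_j).
\end{equation}
Here and below, expectations refer to $(Q,\psi)$. Let $J$ be the index of the cube containing $Y$, and put
\[
W(\theta)=\prod_{i\le T_r}(1+\theta f_J(X_i)),\qquad
S=\sum_{i\le T_r}f_J(X_i),\qquad
V=\#\{i\le T_r:X_i\in I_J\}.
\]
Summing Eq.~\eqref{eq:change} over $j$ gives
\begin{equation}\label{eq:linear}
\E[W(\theta)-1;\ Y\in A]=\theta P(A),\qquad|\theta|\le\eta.
\end{equation}
Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $W(\theta)\ge\exp(\theta S-C\theta^2V)$. Taking $\theta=-\eta$ in Eq.~\eqref{eq:linear} therefore gives
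\begin{equation}\label{eq:first}
\eta P(A)\le\E[\min\{1,\eta|S|\};\ Y\in A]+C\,\E\min\{1,\eta^2V\}.
\end{equation}
The same bound on $W$ gives
\[
\frac{W(\eta)+W(-\eta)}2-1\ \ge\ \cosh(\eta S)\,e^{-C\eta^2V}-1
\ \ge\ \frac12\min\{1,\eta^2S^2\}-\frac32\min\{1,C\eta^2V\}.
\]
By Eq.~\eqref{eq:linear}, the left side integrates to zero over $\{Y\in A\}$. Hence
\begin{equation}\label{eq:second}
\E[\min\{1,\eta^2S^2\};\ Y\in A]\le C\,\E\min\{1,\eta^2V\}.
\end{equation}

\textit{Step 3: fluctuations in all cubes.}
Put
\[
\Lambda=\ln m,\qquad u=\Lambda^{-\kappa},\qquad
n_*=m/\eta^2,\qquad n'_*=n_*u^2/\Lambda.
\]
For small $h$ we have $u\le1$ and $n'_*\le n_*$, and $n'_*\to\infty$. By Eq.~\eqref{eq:exponents},
\begin{equation}\label{eq:scales}
\omega(n_*)\asymp\eta u,\qquad
\omega(n'_*)\asymp\eta\Lambda^{(2\kappa+1)\gamma-\kappa}=\eta/u.
\end{equation}
Let $S_j(t)=\sum_{i\le t}f_j(X_i)$ and $V_j(t)=\#\{i\le t:X_i\in I_j\}$. We claim that outside an event of probability at most $\eta^2$, for all $j$ and all $t\le n_*$,
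\begin{equation}\label{eq:good}
|S_j(t)|\le C\big(\sqrt{t\Lambda/m}+\Lambda\big),\qquad
V_j(t)\le C(t/m+\Lambda),\qquad
V_j(\lfloor\sqrt m\rfloor)\le C.
\end{equation}
The summands $f_j(X_i)$ are centered and bounded, with variance at most $C/m$, and $P(I_j)\le C/m$. Both $n_*$ and $1/\eta$ are bounded by fixed powers of $m$. The first two bounds thus follow from Bernstein's inequality and a union bound. For the third, the probability that some cube receives at least $q$ of the first $\lfloor\sqrt m\rfloor$ points is at most $m(C/\sqrt m)^q$. This is $o(\eta^2)$ for a large constant $q$.

These bounds are simultaneous, so they apply to the random indices $J$ and $T_r$ when $T_r\le n_*$. On the event \eqref{eq:good} we obtain
\begin{align}
\min\{1,\eta^2V\}&\le C\min\{1,T_r/n_*\}+C\eta^2\Lambda,\label{eq:Vpoint}\\
\min\{u,\eta|S|\}&\le Cu\min\big\{1,\sqrt{T_r/n'_*}\big\}
+C\eta\Lambda\mathbf 1\{T_r>\sqrt m\}+C\eta\mathbf 1\{V\ge1\}.\label{eq:Spoint}
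\end{align}
In Eq.~\eqref{eq:Spoint}, the case $T_r\le\sqrt m$ uses $|S|\le CV$ and the third bound in Eq.~\eqref{eq:good}. Both inequalities also hold when $T_r>n_*$, by their first terms.

\textit{Step 4: conclusion.}
Take expectations in Eq.~\eqref{eq:Vpoint}, and use Eqs.~\eqref{eq:moment} and \eqref{eq:scales}. Since $\eta^2\Lambda=o(\eta u)$,
\begin{equation}\label{eq:Vmean}
\E\min\{1,\eta^2V\}\le(C\delta+o(1))\,\eta u.
\end{equation}
In Eq.~\eqref{eq:Spoint}, the assumed tail gives $\Lambda\Prob(T_r>\sqrt m)\to0$. Moreover, $Y$ is a fake feature and the distributions have no atoms. So $Y$ is almost surely at a positive distance from the finitely many real features read, and $\Prob(V\ge1)\to0$. It follows that
\begin{equation}\label{eq:Smean}
\E\min\{u,\eta|S|\}\le(C\delta+o(1))\,\eta.
\end{equation}
For $z\ge0$ we have $\min\{1,z\}\le\min\{u,z\}+\min\{1,z^2\}/u$. Apply this with $z=\eta|S|$ in Eq.~\eqref{eq:first}, and then use Eqs.~\eqref{eq:second}, \eqref{eq:Vmean} and \eqref{eq:Smean}. The result is
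\[
\eta P(A)\le(C\delta+o(1))\,\eta.
\]
Since $P(A)\ge c$, letting $h\to0$ bounds $\delta$ below by a positive constant.
\end{proof}

\begin{remark}
On the instances of Theorem \ref{thm:lower}, Markov's inequality shows that every exact subsampler has $\E T_r^p=\infty$ for all $p>\gamma$. In particular, $\E\sqrt{T_r}=\infty$. A method that reads a fixed training set, and then finitely many further real images on average, is therefore not exact on $\cH$. No change of loss, network or sampler within that design, which includes the methods of \cite{ding}, removes the bias.
\end{remark}

\begin{remark}
The two scales $n'_*$ and $n_*$ are the costs of the tilt and repair steps. A subsampler can gain a factor $\sqrt\Lambda$ in $S$ by placing its output in a cube with an unusually large fluctuation. This makes its response to a perturbation convex. Exactness requires a linear response, and Eq.~\eqref{eq:second} charges for the correction. The exponent $\kappa$ balances these two effects.
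\end{remark}

\subsection{Ratios That May Vanish}\label{sec:zero}
\begin{theorem}\label{thm:zero}
If $\cH$ is defined with $a=0$, and $b$ and $L$ are large enough in terms of $\beta$ and $d$, then no exact subsampler exists. This holds even if $Q$ is known to be uniform.
\end{theorem}
\begin{proof}
Let $O$ be a closed ball with rational center $z\in[0,1]^d$ and rational radius $0<\varrho\le1/4$. Let $\psi_O$ be the probability density on the cube proportional to $(|y-z|^2-\varrho^2)_+^{\ell+2}$. The integral of this function is bounded below, and its H\"older norm is bounded above, uniformly in $O$. So every $\psi_O$ lies in $\cH$ when $b$ and $L$ are large.

Run a subsampler on $\psi\equiv1$. Almost surely its output differs from all the real features that it read. Hence, for some such $O$ and some $t$, the event $\{Y\in O,\ T_r=t,\ X_1,\ldots,X_t\notin O\}$ has positive probability. The likelihood ratio $\prod_{i\le t}\psi_O(X_i)$ is positive on this event. Under $\psi_O$, the output therefore lies in $O$ with positive probability, although the real distribution gives $O$ probability zero.
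\end{proof}

\begin{remark}
When $a=0$, replace each real image by a fresh fake one with a fixed probability $\delta\in(0,1)$. The ratio becomes $(1-\delta)\psi+\delta\ge\delta$. Theorems \ref{thm:exs} and \ref{thm:sq} then give exact samples from $(1-\delta)P+\delta Q$, with constants depending on $\delta$.
\end{remark}

\section{Conclusion}
For a density ratio in a known H\"older ball with known positive bounds, the error of subsampling a GAN can be reduced to zero without learning the ratio. For regular generators and interior ratios, the optimal tail of the number of real images is $n^{-\beta/(2\beta+d)}(\ln n)^{-\beta/(2\beta+2d)}$: EXS-SQ attains it, and no exact subsampler has a tail of smaller order. The expected cost is infinite, so our algorithms mark a limit of the subsampling framework and are not practical substitutes for DRE-F-SP. We have not determined whether the logarithmic gain is available uniformly over all generators, or the optimal cost of producing many independent images jointly.

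\end{document}
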